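# The Measurement Complexity of Convex Cost Optimization via Kernel-Based Extremum-Seeking Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how many performance measurements extremum-seeking control (ESC) needs to minimize a convex cost of $n$ inputs whose reproducing kernel Hilbert space norm is at most $\Gamma$. For kernels whose norm bounds the Lipschitz constant of the gradient, we give a scheme that reaches accuracy $\varepsilon$ on a convex set of diameter $D$ with $O(n(\Gamma D^2/\varepsilon)^{2/5})$ sufficiently accurate measurements. Accelerated gradient descent gives the exponent $1/2$. For $\mu$-strongly convex costs, the factor $(\Gamma/\mu)^{1/2}$ likewise drops to $(\Gamma/\mu)^{2/5}$, and convergence is superlinear down to a floor set by the dither. We also prove lower bounds for all deterministic schemes using exact scalar measurements. For squared exponential kernels and Matérn kernels of smoothness above two, they match the strongly convex bound up to a constant factor. This holds on sufficiently small fixed balls, for large $\Gamma/\mu$ and small $\varepsilon$, whenever the number of update steps is at most of order $n$. For these Matérn kernels, the exponent $2/5$ is also optimal in high dimension without strong convexity.**

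## I. Introduction

Sampled-data extremum-seeking control (ESC) tunes the inputs of a system by experiment [1]. A typical update step perturbs each of the $n$ inputs, waits for the output to settle, and moves against the estimated gradient. Every measurement occupies the plant, so the number of measurements is the natural cost of a scheme.

Weekers, Saccon, and van de Wouw [2] proposed to keep all measurements in a kernel-based approximation of the cost. Their kernel-based ESC (KB-ESC) assumes a bound $\Gamma$ on the reproducing kernel Hilbert space (RKHS) norm of the cost, and skips experiments whenever the approximation certifies descent. They report large savings in simulation, and treat stability for dynamical systems in [3]. This raises the question of how much the kernel assumption can save, and whether some entirely different use of the measurements could save more.

Related guarantees for kernel methods do not answer this question. With exact measurements, the analyses of local Bayesian optimization in [4], [5] recover the stationarity rate of gradient descent. A trust-region framework with kernel surrogates is studied in [6]. For convex costs, one can ignore the kernel, use $\Gamma$ only as a Lipschitz constant of the gradient, and apply an accelerated method with finite differences [7], [8]. This takes $O(n\sqrt{\Gamma D^2/\varepsilon})$ measurements, or $O(n\sqrt{\Gamma/\mu}\log(1/\varepsilon))$ under $\mu$-strong convexity.

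Faster rates are known in other settings. Decay of the Hessian spectrum accelerates the minimization of quadratics [9], [10], and [10] extends this, with weaker rates, to costs with Lipschitz Hessians. The quasi-Newton method of [11] has error $O(\sqrt{n\log N}\,N^{-5/2})$ after $N$ gradients, which improves on $N^{-2}$ only when $N$ exceeds $n$. Standard lower bounds for quadratics count whole gradients [7], [12], [13], and so do not capture the factor $n$. The derivative-free lower bounds of [14] rely on measurement noise.

This paper has three main contributions. Firstly, we give an accelerated KB-ESC scheme whose error after $N$ update steps of $2(n+1)$ measurements is, up to a dither term,

$$O\Big(\Gamma D^2N^{-5/2}\big(1+(\mu\sqrt N/\Gamma)^{1/2}\big)^{-cN}\Big),$$

with absolute constants. Secondly, we show that a deterministic scheme needs of order $n$ scalar measurements to uncover each link of a hidden tridiagonal matrix, for chains of length up to a constant multiple of $n$. This yields lower bounds of the same form for smooth radial kernels. Thirdly, we combine the two to obtain the measurement complexity under the conditions of Corollary 1.

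Several ingredients are borrowed. The momentum step is that of Monteiro and Svaiter [15], which was combined with a learned quadratic model and backtracking in [11]. Square-summability of least-change model updates is a classical device, see, e.g., [16]. The tridiagonal chain is the standard hard instance of [7], [12]. Freezing large eigenvalues during a sequence of matrix updates is familiar from discrepancy theory, cf. [17].

Section II formulates the problem. Section III presents the scheme and its convergence rate, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ be the steady-state performance function of a system. Applying a constant input $\theta_i$ produces the measurement

$$y_i=f(\theta_i)+\epsilon_i,$$

where $\epsilon_i$ is the remaining transient. The static setting of [2] corresponds to $\epsilon_i=0$. Let $\Theta\subset\mathbb R^n$ be compact and convex with diameter $D>0$, and let $\theta^*$ minimize $f$ on $\Theta$. Let $\kappa$ be a kernel on $\mathbb R^n$ with RKHS $\mathcal H$.

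**Assumption 1:** Every $g\in\mathcal H$ is differentiable, and $\|\nabla g(\theta)-\nabla g(\theta')\|\le\|g\|_{\mathcal H}\|\theta-\theta'\|$ for all $\theta,\theta'$.

Any other constant in this inequality can be absorbed by scaling $\kappa$.

**Assumption 2:** We have $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le\Gamma$, and $f-\frac\mu2\|\cdot\|^2$ is convex on $\Theta$. The numbers $\Gamma>0$ and $\mu\ge0$ are known.

A *deterministic scheme* chooses each input, anywhere in $\mathbb R^n$, as a function of the earlier measurements. It finally returns an estimate $\widehat\theta\in\Theta$. We count measurements and not computation.

We write $e(M)$ for the infimum, over deterministic schemes with at most $M$ exact measurements, of the worst-case value of $f(\widehat\theta)-f(\theta^*)$ under Assumption 2. The *measurement complexity* $M(\varepsilon)$ is the least $M$ with $e(M)\le\varepsilon$.

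## III. Accelerated ESC Using Kernel Approximations

We first recall the approximation technique. We then bound the change in its gradient caused by new data, and build the scheme on that bound.

### A. Preliminaries

**Definition 1:** A *smooth radial kernel* is a kernel

$$\kappa(\theta,\theta')=\int_0^\infty e^{-t\|\theta-\theta'\|^2}\,d\pi(t),\tag{1}$$

where $\pi$ is a finite positive measure on $(0,\infty)$, normalized by $12\int t^2d\pi=1$.

Up to scaling, these include the squared exponential kernels and the Matérn kernels of smoothness $\nu>2$. For the latter, $\pi$ has a continuous positive density. By the derivative reproducing property [18], a second derivative along a unit vector is a functional on $\mathcal H$ of squared norm $12\int t^2d\pi$. Hence Assumption 1 holds for every $n$. The present section needs only Assumption 1, not the form (1).

Fix a dither amplitude $h>0$. A *round at $p$* consists of the $n+1$ measurements at $p,p+he_1,\dots,p+he_n$. Given all data collected so far, let $\mathbf K$ be the Gram matrix, $\mathbf y$ the vector of outputs, and $\mathbf k(\cdot)$ the row of functions $\kappa(\cdot,\theta_i)$. We use

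$$m(\cdot)=\mathbf k(\cdot)(\mathbf K+h^4I)^{-1}\mathbf y,\qquad Q=\mathbf y^\top(\mathbf K+h^4I)^{-1}\mathbf y.\tag{2}$$

Transients are allowed as long as, over the whole run,

$$\|f\|_{\mathcal H}^2+h^{-4}\sum_i\epsilon_i^2\le\Gamma^2.\tag{3}$$

For exact measurements, (3) is part of Assumption 2. We put $\delta=3\sqrt n\,h\Gamma$.

### B. Bound on the change of the approximate gradient

The gradient error bound of [2, Theorem 1] is proportional to $(\Gamma^2-\|m\|_{\mathcal H}^2)^{1/2}$, which need not become small. We use instead the increase of $Q$ caused by a single round.

**Lemma 1:** Suppose that Assumption 1 and (3) hold. Let $m,Q$ be computed from data that contain a round at $p$. Let $m',Q'$ be computed after further data have been added. Then $0\le Q\le Q'\le\Gamma^2$, and with $d=\sqrt{Q'-Q}$,

$$\|\nabla f(p)-\nabla m(p)\|\le\delta,\tag{4}$$

$$\|\nabla m'(\theta)-\nabla m(\theta)\|\le d\,\|\theta-p\|+\delta\quad\text{for all }\theta.\tag{5}$$

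*Proof:* In $\mathcal H\oplus\ell^2$, let $\widetilde f=(f,(h^{-2}\epsilon_i)_i)$ and $\phi_i=(\kappa(\cdot,\theta_i),h^2e_i)$. Then $\|\widetilde f\|\le\Gamma$ and $y_i=\langle\widetilde f,\phi_i\rangle$, and the $\phi_i$ have Gram matrix $\mathbf K+h^4I$. The orthogonal projection $\widetilde m$ of $\widetilde f$ onto their span therefore has first component $m$ and squared norm $Q$. The spans are nested, so $Q\le Q'\le\Gamma^2$ and $\|\widetilde m'-\widetilde m\|=d$.

Suppose that $(g,u)$ has norm $a$ and is orthogonal to the $\phi_i$ of the round at $p$. Then $|g|\le ah^2$ at the inputs of that round. By Assumption 1, each partial derivative of $g$ at $p$ is at most $2ah+ah/2$ in absolute value. Hence

$$\|\nabla g(\theta)\|\le a\big(\|\theta-p\|+3\sqrt n\,h\big).$$

Applying this to $\widetilde f-\widetilde m$ gives (4), and applying it to $\widetilde m'-\widetilde m$ gives (5). ∎

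### C. Accelerated kernel-based extremum-seeking control

Algorithm 1 takes a proximal step on the approximation with optimizer gain $1/\lambda$, and then measures at the resulting point. It keeps the step if the approximation changed by at most $\lambda$. A rejected step uses up at least $\lambda^2$ of the budget $\Gamma^2$, so large gains cannot fail often.

---

**Algorithm 1** Accelerated KB-ESC

**Input:** $\widehat\theta_0\in\Theta$, the bounds $\Gamma$ and $\mu$, dither $h$, and number of update steps $N$.

Set $\widehat\theta=z=\widehat\theta_0$, $A=0$, and $\lambda=\Gamma$. Repeat the following $N$ times, keeping all data.

1. Put $\gamma=1+\mu A$. Let $a>0$ solve $\lambda a^2=\gamma(A+a)$, and put $p=(A\widehat\theta+az)/(A+a)$.
2. Perform a round at $p$, and compute $m,Q$ from (2).
3. Find $q\in\Theta$ such that
$$\langle\nabla m(q)+\lambda(q-p),\,w-q\rangle\ge-\delta D\quad\text{for all }w\in\Theta.\tag{6}$$
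4. Perform a round at $q$, and compute $m',Q'$ from (2).
5. If $Q'-Q>\lambda^2$, *reject* the step and double $\lambda$.
6. Otherwise *accept* it. Put $v=\lambda(p-q)+\nabla m'(q)-\nabla m(q)$ and set
$$z\leftarrow\operatorname{proj}_\Theta\frac{\gamma z+a\mu q-av}{\gamma+a\mu},\qquad\widehat\theta\leftarrow q,\qquad A\leftarrow A+a,\qquad\lambda\leftarrow\lambda/2.$$

**Output:** $\widehat\theta$.

---

Condition (6) asks only for an approximate stationary point of $m+\frac\lambda2\|\cdot-p\|^2$ on $\Theta$. Projected gradient descent finds one without any measurements, and $m$ need not be convex. All applied inputs lie within distance $h$ of $\Theta$.

**Theorem 1:** Under Assumptions 1 and 2 and condition (3), Algorithm 1 makes $2(n+1)N$ measurements and achieves

$$f(\widehat\theta)-f(\theta^*)\le\frac{640\,\Gamma D^2}{N^{5/2}}\left(1+\sqrt{\frac{\mu\sqrt N}{5\Gamma}}\right)^{-\lfloor N/8\rfloor}+9N\sqrt n\,h\,\Gamma D.\tag{7}$$

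*Proof:* Consider an accepted step. Let $z'$ be the updated value of $z$, and put $A'=A+a$ and $\gamma'=\gamma+a\mu$. Since $\nabla m'(q)=v+\nabla m(q)+\lambda(q-p)$, convexity, (6), and (4) applied at $q$ give

$$f(w)\ge f(q)+\langle v,w-q\rangle+\tfrac\mu2\|w-q\|^2-2\delta D,\qquad w\in\Theta.\tag{8}$$

Let $u=\nabla m'(q)-\nabla m(q)$. By (5) and acceptance, $\|u\|\le\lambda\|q-p\|+\delta$. Thus, for $w\in\Theta$,

$$\langle v,w-q\rangle+\tfrac\lambda2\|w-p\|^2=\langle u,w-q\rangle+\tfrac\lambda2\big(\|w-q\|^2+\|q-p\|^2\big)\ge-\delta D.\tag{9}$$

The point $z'$ minimizes over $\Theta$ the $\gamma'$-strongly convex function

$$w\mapsto a\langle v,w-q\rangle+\tfrac{a\mu}2\|w-q\|^2+\tfrac\gamma2\|w-z\|^2.$$

The value of this function at $\theta^*$ is therefore at least

$$a\langle v,z'-q\rangle+\tfrac\gamma2\|z'-z\|^2+\tfrac{\gamma'}2\|z'-\theta^*\|^2.$$

Put $\bar w=(A\widehat\theta+az')/A'\in\Theta$. The choice of $a$ gives $\gamma\|z'-z\|^2=\lambda A'\|\bar w-p\|^2$. Applying (8) at $\widehat\theta$ with weight $A$, and at $\theta^*$ with weight $a$, we obtain

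$$\begin{aligned}&Af(\widehat\theta)+af(\theta^*)+\tfrac\gamma2\|z-\theta^*\|^2\\&\qquad\ge A'\Big(f(q)-2\delta D+\langle v,\bar w-q\rangle+\tfrac\lambda2\|\bar w-p\|^2\Big)+\tfrac{\gamma'}2\|z'-\theta^*\|^2.\end{aligned}$$

By (9), the quantity $A(f(\widehat\theta)-f(\theta^*))+\frac\gamma2\|z-\theta^*\|^2$ increases by at most $3A'\delta D$. Rejected steps leave it unchanged. At termination, therefore,

$$f(\widehat\theta)-f(\theta^*)\le\frac{D^2}{2A}+3N\delta D.\tag{10}$$

It remains to bound $A$ from below. A step with $\lambda=\Gamma$ is always accepted. Hence $\lambda\in\{\Gamma,\Gamma/2,\dots\}$ throughout, and at least $N/2$ steps are accepted. Between two acceptances at the same value $\lambda$ there is a rejection at $\lambda/2$. By Lemma 1, the increments $Q'-Q$ sum to at most $\Gamma^2$, so

$$\sum_{\rm accepted}\lambda^2\le\tfrac43\Gamma^2+4\sum_{\rm rejected}\lambda^2\le\tfrac{16}3\Gamma^2.$$

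Consequently, at least $N/4$ accepted steps have $\lambda\le\bar\lambda:=5\Gamma/\sqrt N$. At each of them, $\lambda a^2=(1+\mu A)A'$ implies

$$\sqrt{A'}-\sqrt A\ge\frac a{2\sqrt{A'}}\ge\frac1{2\sqrt{\bar\lambda}},\qquad A'\ge\Big(1+\sqrt{\mu/\bar\lambda}\Big)A.$$

Use the first inequality for the first half of these steps, rounded up, and the second for the rest. This gives

$$A\ge\frac{N^2}{256\bar\lambda}\Big(1+\sqrt{\mu/\bar\lambda}\Big)^{\lfloor N/8\rfloor},$$

and (7) follows from (10). ∎

*Remark 1:* In effect, retaining the data lowers the smoothness constant in the accelerated rate from $\Gamma$ to $\Gamma/\sqrt N$. The theorem also applies to dynamical systems. If $\|f\|_{\mathcal H}\le\Gamma/2$ and transients decay exponentially, uniformly over the run, then (3) holds with waiting times logarithmic in $n$, $N$, and $1/h$.

## IV. Worst-Case Study

We now show that other deterministic schemes cannot do substantially better. The usual argument hides each new direction of a chain by making it orthogonal to all earlier inputs. That is impossible here, because $nN$ inputs can span $\mathbb R^n$. We work in the space of matrices instead, and correct each new link so that it is invisible to all earlier measurements.

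### A. Hiding a chain from scalar measurements

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. We write $\|\cdot\|$ for the operator norm, $\mathcal P_{\mathcal W}$ for orthogonal projection onto a subspace $\mathcal W$, and $u\odot v=uv^\top+vu^\top$. A matrix $E\in\mathbb S$ is orthogonal to $u\odot\mathbb R^n$ exactly when $Eu=0$.

**Lemma 2:** There are absolute constants $c,C>0$ with the following property. Let $1\le N\le cn$ be an integer, let $\sigma\ge N^{-2}$, and put

$$\zeta=\sigma+8,\qquad b=\frac{1+\sigma}{\sqrt N}e_1,\qquad\rho=(1+2\sqrt\sigma)^{-4}.$$

Consider a deterministic procedure that adaptively selects at most $nN/40$ matrices $Z\in\mathbb S$, observes $\langle Z,B\rangle$ for each, and returns $\widehat\theta\in\mathbb R^n$. Then there is a $B\in\mathbb S$ such that, with $H=\zeta I-B$ and $x=H^{-1}b$,

$$B\succeq3e_1e_1^\top,\qquad\|B\|_F\le C\sqrt N,\qquad H\succeq\tfrac\sigma5I,\tag{11}$$

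$$\|x\|\le4,\qquad\operatorname{dist}(x,\mathbb R\widehat\theta)\ge\rho^N/3.\tag{12}$$

*Proof:* Put $L=3N$, $k=\lfloor n/20\rfloor$, $\eta=\sqrt{L/n}$, and $\tau=C_0\eta$. The absolute constant $C_0$ is fixed in Step 4, and the constants $C$ in Steps 2–4 do not depend on it. We then take $c$ small enough that $\eta$ is small and $\tau\le1/20$.

Split the measurements into $N$ consecutive batches of size at most $k$. Later batches are empty. We will repeatedly use that a positive semidefinite matrix $M$ is at most $20\operatorname{tr}(M)/n$ on the orthogonal complement of its $k$ leading eigenvectors.

*Step 1: The invariants.* At stage $t\le L$ we have orthonormal vectors $w_1=e_1,\dots,w_t$ and weights $\beta_0=1,\dots,\beta_{t-1}\in[3/4,5/4]$. We also have vectors $g_1,\dots,g_{t-1}$ and corrections $F_1,\dots,F_{t-1}\in\mathbb S$. Batch $t$ is answered using

$$B_t=\sum_{j\le t}(7-\beta_{j-1})w_jw_j^\top+\sum_{j<t}\beta_j\,w_j\odot w_{j+1}+U_t,\qquad U_t=\tau I+\sum_{j<t}F_j.\tag{13}$$

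Put $H_t=\zeta I-B_t$ and $R_t=F_{t-2}+F_{t-4}+\cdots$, so that $U_t=\tau I+R_t+R_{t+1}$. Let $\Pi_t$ be the span of $L$ eigenvectors of $R_t$ with the largest absolute eigenvalues, omitting those with eigenvalue zero. Let $\mathcal W_t\subset\mathbb S$ be spanned by:

- the measurement matrices of batches $1,\dots,t-1$;
- the matrix $R_t$;
- the spaces $u\odot\mathbb R^n$ with $u\in\Pi_t$ or $u\in\{g_1,\dots,g_{t-1}\}$.

Then $\dim\mathcal W_t\le4Ln$. Because $R_t$ does not involve $F_{t-1}$, the space $\mathcal W_t$ is known before $w_t$ is chosen. We maintain three properties.

(a) $\|R_t\|,\|R_{t+1}\|\le\tau/2$. In particular, $0\preceq U_t\preceq2\tau I$.

(b) $w_t\perp\Pi_t$ and $\sum_{i=1}^n\|\mathcal P_{\mathcal W_t}(w_t\odot e_i)\|_F^2\le320L$.

(c) For $j<t$ and $i\le t$, the product $w_i^\top g_j$ is $1$ if $i=j$ and $0$ otherwise. Moreover, with $w_0=0$,

$$H_tg_j=(\sigma+\beta_{j-1}+\beta_j)w_j-\beta_{j-1}w_{j-1}-\beta_jw_{j+1}.\tag{14}$$

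All three hold at $t=1$, where $\mathcal W_1=\{0\}$.

*Step 2: Choice of $g_t$ and $\beta_t$.* Let $V=\operatorname{span}(w_1,\dots,w_t)^\perp$. For $w\in V^\perp$ and $u\in V$, the condition $H_t(w+u)\in V^\perp$ reads

$$\zeta u=\mathcal P_VU_t(w+u).\tag{15}$$

By (a), it has a unique solution, and $\|u\|\le\tau\|w\|$. Let $g_t=w_t+u$ be the vector obtained for $w=w_t$, and put

$$\beta_t=1-w_t^\top U_tg_t\in[3/4,5/4].$$

By (13), the coefficient of $w_t$ in $H_tg_t$ is $\sigma+\beta_{t-1}+\beta_t$. For $j<t$, the coefficient of $w_j$ is $g_j^\top H_tg_t$, which (14) evaluates by symmetry. Hence

$$H_tg_t=(\sigma+\beta_{t-1}+\beta_t)w_t-\beta_{t-1}w_{t-1}.\tag{16}$$

If $t=L$, the construction stops here.

*Step 3: The next link.* Let $\mathcal W^+$ be the span of $\mathcal W_t$ and batch $t$. By (b), the map $v\mapsto\mathcal P_{\mathcal W_t}(w_t\odot v)$ has norm at most $80\eta$ on a subspace of codimension $k$. At most $k$ further linear conditions make $w_t\odot v$ orthogonal to $\mathcal W^+\ominus\mathcal W_t$. We also impose $v\perp g_t$.

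For such $v$, put $X=(I-\mathcal P_{\mathcal W^+})(w_t\odot v)$. Since $(w_t\odot v)g_t=v$ and $\|g_t\|\le2$,

$$\|X-w_t\odot v\|_F\le80\eta\|v\|,\qquad\|Xg_t-v\|\le160\eta\|v\|.$$

The map $v\mapsto Xg_t$ is thus injective, and its range has codimension at most $2k+1$. For each unit vector $w$ in that range there is an $X$ with

$$X\perp\mathcal W^+,\qquad Xg_t=w,\qquad\|X-w_t\odot w\|_F\le C\eta.\tag{17}$$

The space $\mathcal W_{t+1}$ is now determined. Let $(Z_j)$ be an orthonormal basis of it, and put $M=\sum_jZ_j^2$. Then $\operatorname{tr}M\le4Ln$ and

$$\sum_i\|\mathcal P_{\mathcal W_{t+1}}(w\odot e_i)\|_F^2=4w^\top Mw.$$

Within the above range, require $w$ to be orthogonal to:

- $w_1,\dots,w_t$, $g_1,\dots,g_t$, $\Pi_t$, and $\Pi_{t+1}$;
- the $k$ leading eigenvectors of $M$ and the $k$ leading eigenvectors of $R_t^2$;
- the output $\widehat\theta$, if $t\ge N$, in which case the output is already determined.

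This leaves a subspace of dimension $n'\ge n-4k-4L-2\ge n/2$. Every unit vector $w$ in it satisfies (b) at stage $t+1$, and also

$$\|R_tw\|\le\sqrt{20/n}\,\|R_t\|_F.\tag{18}$$

Let $P$ be the projector onto this subspace. For $w$ uniformly distributed on its unit sphere and $Z\in\mathbb S$,

$$\mathbb E\,(w^\top Zw)^2=\frac{\langle P,Z\rangle^2+2\|PZP\|_F^2}{n'(n'+2)}.$$

Sum this over an orthonormal basis of $\mathcal W'=\mathcal W^++g_t\odot\mathbb R^n$. Bessel's inequality gives

$$\mathbb E\|\mathcal P_{\mathcal W'}(ww^\top)\|_F^2\le\frac{n'+2\dim\mathcal W'}{n'(n'+2)}\le C\eta^2.$$

Choose a unit vector $w_{t+1}=w$ for which this bound holds. With $X$ from (17), set

$$E=\beta_tX+(7-\beta_t)(I-\mathcal P_{\mathcal W'})(ww^\top),\qquad B_{t+1}=B_t+E.$$

This has the form (13) with

$$F_t=E-\beta_t\,w_t\odot w-(7-\beta_t)ww^\top,\qquad\|F_t\|_F\le C\eta.$$

Since $E\perp\mathcal W^+$, all answers given so far remain correct. Also $Eg_j=0$ for $j<t$, and $Eg_t=\beta_tw_{t+1}$. Together with (16), this proves (c) at stage $t+1$.

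*Step 4: The corrections stay small.* We have $R_{t+2}=R_t+F_t$. Since $E\perp R_t$, (18) gives $|\langle F_t,R_t\rangle|\le C\|R_t\|_F/\sqrt n$. By Young's inequality,

$$\|R_{t+2}\|_F^2\le(1+1/L)\|R_t\|_F^2+C\eta^2.$$

Hence $\|R_t\|_F^2\le CL\eta^2$ at all stages, and $R_t$ has norm at most $C\eta$ on $\Pi_t^\perp$.

The matrix $E$ vanishes on $\Pi_t$, and $w_t,w_{t+1}\perp\Pi_t$, so $F_t$ vanishes on $\Pi_t$ too. Thus $R_{t+2}$ is block diagonal with respect to $\Pi_t\oplus\Pi_t^\perp$, and

$$\|R_{t+2}\|\le\max\{\|R_t\|,C\eta\}.$$

Taking $C_0=2C$ proves (a) and closes the induction.

*Step 5: Proof of (11).* Let $B=B_L$. The tridiagonal part of (13) has diagonal entries in $[23/4,25/4]$ and off-diagonal entries at most $5/4$. It is therefore at least $3I$ on the span of the $w_j$. Together with $0\preceq U_L\preceq2\tau I$ and $\tau\sqrt n=C_0\sqrt L$, this gives the first two claims.

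Let $W$ and $G$ have columns $w_j$ and $g_j$. By (14) and (16),

$$HG=WS,\qquad W^\top G=I,$$

where $S$ is tridiagonal with diagonal entries $\sigma+\beta_{j-1}+\beta_j$ and off-diagonal entries $-\beta_j$. In particular, $S\succeq\sigma I$. By (15), $\|G\|\le2$.

Any $\theta$ can be written as $G\xi+u$ with $W^\top u=0$. Then

$$\theta^\top H\theta=\xi^\top S\xi+u^\top Hu\ge\sigma(\|\xi\|^2+\|u\|^2)\ge\tfrac\sigma5\|\theta\|^2.$$

*Step 6: Proof of (12).* Now let $\xi=S^{-1}e_1$, so that $x=(1+\sigma)G\xi/\sqrt N$. The entries of $\xi$ are positive, because $S$ is positive definite and irreducible with nonpositive off-diagonal entries.

Put $\xi_{L+1}=0$ and $J_t=\beta_t(\xi_t-\xi_{t+1})$. The equation $S\xi=e_1$ reads

$$(1+\sigma)\xi_1+J_1=1,\qquad J_{t-1}=J_t+\sigma\xi_t\quad(2\le t\le L).$$

So $\xi_t$ is decreasing in $t$, and $4/9\le(1+\sigma)\xi_1\le1$. This gives $\|x\|\le2\sqrt3<4$.

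Among sequences with the given end values $\xi_t$ and $\xi_{L+1}=0$, the sequence $\xi$ minimizes

$$\sum_{i=t}^L\beta_i(\xi_i-\xi_{i+1})^2+\sigma\sum_{i=t+1}^L\xi_i^2.$$

Summation by parts shows that the minimum equals $J_t\xi_t$. For $t\le2N$, compare with the sequence that falls linearly to zero in $\lceil\sigma^{-1/2}\rceil\le N$ steps. This gives $J_t\le\frac94\sqrt\sigma\,\xi_t$. Therefore, for $2\le t\le2N$,

$$\xi_{t-1}=\xi_t+\frac{J_t+\sigma\xi_t}{\beta_{t-1}}\le(1+2\sqrt\sigma)^2\xi_t,$$

and so $\xi_{2N}\ge\rho^N\xi_1$. Finally, $\widehat\theta$ is orthogonal to $w_{N+1},\dots,w_{2N}$. Hence

$$\operatorname{dist}(x,\mathbb R\widehat\theta)\ge\Big(\sum_{t=N+1}^{2N}(w_t^\top x)^2\Big)^{1/2}\ge(1+\sigma)\xi_{2N}\ge\rho^N/3.\qquad∎$$

*Remark 2:* A value of the quadratic $\frac12\theta^\top H\theta-b^\top\theta$ is one linear measurement of $B$, and $H$ has condition number at most $5+40/\sigma$. Take $\sigma=\max\{N^{-2},80/K\}$ with $K\ge10$. Lemma 2 then shows that locating the minimizer of a quadratic with condition number at most $K$, to a small relative error $\varepsilon$, takes $\Omega(n\min\{n,\sqrt K\log(1/\varepsilon)\})$ deterministic evaluations. The gain in Theorem 1 therefore cannot be obtained from a Lipschitz bound on the gradient alone.

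### B. Lower bound for smooth radial kernels

**Theorem 2:** Let $\kappa$ be a smooth radial kernel, and let $\Theta$ be the ball of radius $r$ centered at the origin. There are constants $c,C>0$ and $r_0\in(0,1]$, depending only on $\pi$, such that the following hold for integers $1\le N\le cn$.

(i) If $r\le r_0$ and $0\le\mu\le c\Gamma$, then

$$e(nN/40)\ge\frac{c\,\Gamma\min\{r,1/N\}^2}{N^{5/2}}\left(1+\sqrt{\frac{\mu\sqrt N}\Gamma}\right)^{-CN}.\tag{19}$$

(ii) If $\kappa$ is a Matérn kernel, $\mu=0$, and $r>0$ is fixed, then $e(nN/40)\ge\Gamma N^{-5/2-o(1)}$ as $N\to\infty$, uniformly in $n$.

*Proof:* We multiply the quadratics of Lemma 2 by a radial envelope. Expanding $e^{2t\theta^\top\theta'}$ in (1) gives a feature map for $\kappa$ whose first three components, as functions of $t$ in $L^2(\pi)$, are

$$e^{-t\|\theta\|^2}\big(1,\ \sqrt{2t}\,\theta,\ \sqrt2\,t\,\theta\theta^\top\big).$$

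Let $\varphi(u)=\int a(t)e^{-tu}d\pi(t)$, with $a$ supported in a fixed compact subset of $(0,\infty)$. Reading off the coefficients in this feature map gives

$$\big\|\varphi(\|\theta\|^2)(c_0+c_1^\top\theta+\theta^\top C_2\theta)\big\|_{\mathcal H}\le C\|a\|_{L^2(\pi)}\big(|c_0|+\|c_1\|+\|C_2\|_F\big),\tag{20}$$

with $C$ independent of $n$.

*Proof of (i).* We first choose such a $\varphi$ with $\varphi(0)=1$, $\varphi'(0)<0$, and $-\log\varphi$ convex near zero. If $\pi$ is a point mass, take the corresponding exponential. Otherwise, let $\varphi_1$ and $\varphi_2$ be the $\pi$-averages of $e^{-tu}$ over two disjoint compact intervals of positive measure, ordered so that $\varphi_1'(0)<\varphi_2'(0)$. Put $\varphi=(1+\Lambda)\varphi_1-\Lambda\varphi_2$. For large $\Lambda$, we have $\varphi'(0)<0$ and $\varphi'(0)^2>\varphi''(0)$, as required.

Rescaling the inputs affects only the constants, so assume $\varphi'(0)=-1/2$. Let $\psi_0(\theta)=-\log\varphi(\|\theta\|^2)$. Then $\nabla\psi_0=\vartheta(\theta)\theta$ for a scalar function $\vartheta$. On a ball of some radius $r_0\le1/4$,

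$$\tfrac12\le\varphi\le1,\qquad1\le\vartheta\le1+C\|\theta\|^2\le2,\qquad\nabla^2\psi_0\succeq\vartheta I.$$

Fix $\sigma\in[N^{-2},\sqrt N]$, and take $\zeta,b,\rho$ from Lemma 2. With small constants $c',c''>0$, put

$$\omega=\sigma/\zeta,\qquad\alpha=c'\Gamma\zeta/\sqrt N,\qquad s=c''\min\{r,(\omega\rho^N)^{1/2}\},$$

and consider

$$f(\theta)=-\alpha\,\varphi(\|\theta\|^2)P(\theta),\qquad P(\theta)=1+\frac{\frac12\theta^\top B\theta+s\,b^\top\theta}\zeta.$$

Each value $f(\theta)$ is a known affine function of $\langle\theta\theta^\top,B\rangle$. Given a scheme with at most $nN/40$ measurements, Lemma 2 thus supplies a $B$ satisfying (11) and (12). Since $\zeta\le9\sqrt N$, (20) gives $\|f\|_{\mathcal H}\le C\alpha(1+\sqrt N/\zeta)\le\Gamma$ for small $c'$.

Next, we verify strong convexity on $\Theta$. We may assume $s^2\le\omega/100$. From $B\succeq3e_1e_1^\top$,

$$P\ge1-\frac{s^2\|b\|^2}{6\zeta}\ge1-2s^2\ge1-\frac\omega{10}.$$

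By (11), $0\preceq B/\zeta\preceq(1-\omega/5)I$. The matrix $T=\vartheta I-B/(\zeta P)$ therefore satisfies $\frac\omega{10}I\preceq T\preceq2I$.

Write $f=-\alpha e^{-\psi}$ with $\psi=\psi_0-\log P$. Then $\nabla\psi=T\theta-sb/(\zeta P)$ and $\nabla^2\psi\succeq T$. Since $\|b\|\le\zeta$,

$$\nabla\psi\nabla\psi^\top\preceq2(\theta^\top T\theta)T+\frac{2s^2}{P^2}I\preceq\frac14T+\frac\omega{40}I.$$

It follows that, on $\Theta$,

$$\nabla^2f=\alpha\varphi P\,\big(\nabla^2\psi-\nabla\psi\nabla\psi^\top\big)\succeq\bar\mu I,\qquad\bar\mu:=\frac{\alpha\omega}{50}=\frac{c'\Gamma\sigma}{50\sqrt N}.$$

None of the constants depends on $\sigma$. We take

$$\sigma=\max\{N^{-2},\ 50\mu\sqrt N/(c'\Gamma)\},$$

which is at most $\sqrt N$ if $\mu\le c'\Gamma/50$. Then $\bar\mu\ge\mu$, so Assumption 2 holds.

Finally, we locate the minimizer. The point $sx$ lies in $\Theta$, and $Bx+b=\zeta x$. Hence $\nabla\psi(sx)=(\vartheta-1/P)\,sx$, where $|\vartheta-1/P|\le Cs^2$. Strong convexity gives, for small $c''$,

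$$\|\theta^*-sx\|\le\|\nabla f(sx)\|/\bar\mu\le Cs^3/\omega\le s\rho^N/6.$$

By (12), $\|\widehat\theta-\theta^*\|\ge s\rho^N/6$. Since $\omega\ge1/(9N^2)$,

$$f(\widehat\theta)-f(\theta^*)\ge\frac{\bar\mu s^2\rho^{2N}}{72}\ge c\,\Gamma N^{-5/2}\min\{r,1/N\}^2\rho^{3N}.$$

Now (19) follows from $1+2\sqrt\sigma\le(1+2/N)\big(1+(\mu\sqrt N/\Gamma)^{1/2}\big)^C$.

*Proof of (ii).* Here constants may depend on $r$. For an integer $J\ge3$ and $i\in\{0,1\}$, let $a_i$ be the polynomial of degree at most $J$ for which $\int_1^2a_i(t)(-t)^jdt$ equals $1$ if $j=i$ and $0$ for the other $j\le J$. Expansion in Legendre polynomials gives $\|a_i\|_{L^2[1,2]}\le C^J$.

Put $\varphi_i(u)=\int_1^2a_i(t)e^{-tu}dt$. By Taylor's theorem, $\varphi_0$ and $\varphi_1$ differ from $1$ and $u$, respectively, by at most $C^J/(J-2)!$ in $C^2[0,r^2]$. Some $J=O(\log N/\log\log N)$ makes this at most $N^{-3}$, and then $C^J=N^{o(1)}$.

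Apply Lemma 2 with $\sigma=N^{-2}$ to the costs

$$f(\theta)=\alpha\Big[\tfrac\zeta2\varphi_1(\|\theta\|^2)-\varphi_0(\|\theta\|^2)\big(\tfrac12\theta^\top B\theta+\tfrac r4b^\top\theta\big)\Big].$$

The density of $\pi$ is bounded below on $[1,2]$. By (20), we can therefore fix $\alpha=\Gamma N^{-1/2-o(1)}$ in advance so that $\|f\|_{\mathcal H}\le\Gamma$.

On $\Theta$, the gradient and Hessian of $f/\alpha$ are within $O(N^{-3})$ of those of $\frac12\theta^\top H\theta-\frac r4b^\top\theta$. For large $N$, the cost $f$ is thus $\alpha/(10N^2)$-strongly convex, and $\theta^*$ is within $O(1/N)$ of $rx/4$. Since $\rho^N\ge e^{-8}$, (12) gives $\|\widehat\theta-\theta^*\|\ge c$. Hence $f(\widehat\theta)-f(\theta^*)\ge c\alpha/N^2$. ∎

### C. The measurement complexity

**Corollary 1:** Let $\kappa$ and $\Theta$ be as in Theorem 2. There are constants $c,C>0$, depending only on $\pi$, such that the following hold.

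(i) Suppose $r\le r_0$, $n\ge C$, $\mu>0$, $\chi:=\Gamma/\mu\ge C$, and $0<\varepsilon\le\mu^2r^2/\Gamma$. Put $\ell=\log(\Gamma r^2/\varepsilon)$ and

$$N_*=\chi^{2/5}\ell^{4/5}+\frac\ell{\log(2+\ell/\chi^2)}.$$

Then

$$c\,n\min\{n,N_*\}\le M(\varepsilon)\le C\,nN_*.$$

In particular, $M(\varepsilon)$ is of exact order $nN_*$ whenever $n\ge N_*$.

(ii) Suppose $\mu=0$ and $0<\varepsilon\le\Gamma r^2$. Then $M(\varepsilon)\le Cn(\Gamma r^2/\varepsilon)^{2/5}$. For a Matérn kernel, fixed $r$, and $n\ge(\Gamma/\varepsilon)^{2/5}$, we also have $M(\varepsilon)\ge n(\Gamma/\varepsilon)^{2/5-o(1)}$ as $\varepsilon/\Gamma\to0$.

*Proof:* With exact measurements, the dither term in (7) can be made arbitrarily small. Part (ii) then follows from Theorems 1 and 2(ii).

For (i), put $\Psi(N)=N\log(1+(N/\chi^2)^{1/4})$. Checking the cases $\ell\le\chi^2$ and $\ell>\chi^2$ shows that $\Psi(N_*)$ lies between two absolute multiples of $\ell$. Also, $\Psi(N)/N$ is increasing. The first term of (7) is at most $C\Gamma r^2e^{-c\Psi(N)}$ for $N\ge8$, which gives the upper bound.

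The right-hand side of (19) is at least $c\,\Gamma r^2N^{-9/2}e^{-C\Psi(N)}$. Take $N=\lfloor c_1\min\{n,N_*\}\rfloor$, with $c_1$ so small that Theorem 2 applies and $C\Psi(N)\le\ell/20$. The hypothesis on $\varepsilon$ means $\ell\ge2\log\chi$, so

$$\tfrac92\log N\le\tfrac9{10}\ell+O(\log\ell).$$

For large $\chi$ and $n$, we thus have $N\ge1$ and $e(nN/40)>\Gamma r^2e^{-\ell}=\varepsilon$. ∎

## V. Conclusion

For convex costs, the RKHS assumption behind KB-ESC gives a provable saving over accelerated gradient methods. Reusing all data lowers the exponent of $\Gamma/\mu$ and of $\Gamma D^2/\varepsilon$ from $1/2$ to $2/5$. Under the conditions of Corollary 1(i), with $n\ge N_*$, no deterministic scheme saves more than a constant factor over Algorithm 1. Coordinate dither is then an optimal way to spend measurements, provided that the data are kept.

The lower bounds do not cover randomized schemes. They also leave a gap when $n<N_*$, and for the squared exponential kernel when $\mu=0$ and the radius is much larger than $1/N$.
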